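# Higher-order level correlations in the power-law plasma

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ levels on a circle with the periodized pair repulsion $|s|^{-\gamma}$, $0<\gamma<1$. This is the interaction proposed for the mobility edge, taken here without a logarithmic core. For every coupling and every fixed smooth test function, we prove that the $n$th cumulant of the linear statistic, $n\ge3$, converges after division by $N^{1-n(1-\gamma)}$. The limit is an explicit integral times a derivative of the free energy, which we show to be infinitely differentiable. Connected correlators of fixed Fourier modes therefore factorize, with one structure factor for each mode. At sufficiently strong coupling, the $n$th cumulant of a generic smooth statistic diverges exactly when $n<1/(1-\gamma)$.

---

The levels of a random matrix are distributed as a classical gas with logarithmic repulsion [1]. Kravtsov, Lerner, Altshuler and Aronov [2] proposed a similar picture for the Anderson mobility edge. They had obtained a number variance growing as $N^\gamma$ with $\gamma=1-(\nu d)^{-1}$, where $\nu$ is the correlation length exponent and $d$ the dimension. They observed that a pair repulsion proportional to $|s|^{-\gamma}$ reproduces this law (see also [3]), and suggested testing the pairwise assumption on higher-order correlations.

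The variance in the Anderson model was later argued to contain a linear term as well [4]. The plasma, now called the Riesz gas, has meanwhile become a subject of its own [5]. The proposed test raises a question about it that seems to have been left aside: what are the higher-order correlations of the plasma itself, and do they factorize?

Boursier [6] proved rigidity, a central limit theorem with variance of order $N^\gamma$, and decay of gap covariances for the circular gas. Leblé and Serfaty [7] found the order-$N$ term of the free energy in an external field. Their error $o(N)$ cannot be differentiated to give cumulants. Higher cumulants in a trap have been computed at mean-field order [8], where they come from the motion of the endpoints of the support. On the circle that order vanishes. We know of no earlier proof of the asymptotics of a bulk cumulant beyond the second, or of the smoothness of the free energy.

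Let $\mathbb T=\mathbb R/\mathbb Z$, and let $g(\theta)=\zeta(\gamma,\theta)+\zeta(\gamma,1-\theta)$ be the mean-zero periodization of $|\theta|^{-\gamma}$. Its Fourier coefficients are
$$\hat g(k)=2\Gamma(1-\gamma)\sin(\pi\gamma/2)\,|2\pi k|^{\gamma-1},\qquad k\neq0 .$$
The levels $N\theta_j$ have unit mean spacing, and the angles have density $e^{-\beta H_N}/Z_N$, where
$$H_N=N^{-\gamma}\sum_{i<j}g(\theta_i-\theta_j),\qquad Z_N=\int_{\mathbb T^N}e^{-\beta H_N}\,d\theta. \tag{1}$$
For a real $f\in C^\infty(\mathbb T)$ of mean zero, put $X=\sum_jf(\theta_j)$. Let $h$ be the mean-zero solution of $\beta\,g*h=f$. We write $\langle\cdot\rangle_c$ for cumulants.

**Theorem.** *Let $0<\gamma<1$. There is $\delta=\delta(\gamma)>0$ with the following properties.*

*(a) The limit $\varphi(\beta)=-\lim N^{-1}\ln Z_N$ exists and is $C^\infty$ on $(0,\infty)$. The convergence holds for every $\beta$-derivative, locally uniformly, with error $O(N^{-\delta})$.*

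*(b) Define*
$$\mathcal F_\beta(\rho)=\rho\ln\rho+\rho\,\varphi(\beta\rho^\gamma),\qquad c_n(\beta)=-\mathcal F_\beta^{(n)}(1). \tag{2}$$
*For every fixed $\beta>0$ and $f$ as above,*
$$\langle X^n\rangle_c=N^{1-n(1-\gamma)}\Big[c_n(\beta)\int h^n+O(N^{-\delta})\Big],\qquad n\ge3, \tag{3}$$
$$\langle X^2\rangle_c=N^\gamma\int fh+N^{2\gamma-1}\Big[c_2(\beta)\int h^2+O(N^{-\delta})\Big]. \tag{4}$$

*(c) For each $n\ge2$, as $\beta\to\infty$,*
$$c_n(\beta)\sim\beta\,|\zeta(\gamma)|\,(\gamma+1)\gamma\cdots(\gamma+2-n). \tag{5}$$
*For all small $\beta$, the function $c_n$ takes the opposite sign somewhere in $[\beta,2\beta]$.*

Equation (3) answers the question at long wavelengths. Put $X_k=\sum_je^{2\pi ik\theta_j}$ and $S(k)=\langle|X_k|^2\rangle/N$. Polarizing (3) and using (4), we obtain, for $n\ge3$ and fixed nonzero integers $k_j$ with sum zero,
$$N^{-1}\langle X_{k_1}\cdots X_{k_n}\rangle_c=\big[c_n(\beta)+O(N^{-\delta})\big]\,S(k_1)\cdots S(k_n). \tag{6}$$
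This is the form that the compressibility sum rules of liquid-state theory suggest heuristically [9]. In the circular unitary ensemble, by comparison, the same cumulants vanish for large $N$ [10].

In the notation of [2], the exponent in (3) is $1-n/(\nu d)$. Whenever $c_n\int h^n\ne0$, the $n$th cumulant thus diverges exactly for $n<\nu d$. The value $\gamma=2/3$ quoted in [2] is the threshold for the third cumulant. Part (a) excludes a singularity of any finite order in the free energy.

The proof expands the energy about a deformed lattice. We evaluate the remaining integral up to an error $N^{1-2\delta}$ and bound all its derivatives by $N^{1+o(1)}$. Interpolation then lets us differentiate the approximation. Convexity in the ordered variables and modification of the energy off a likely set are ideas from [6,11]. The use of linearized Langevin dynamics goes back to [12], and the localization argument for (23) is adapted from Sjöstrand's proof of Wiener's lemma [13].

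Put $\alpha=(1-\gamma)/2$, $\delta=\alpha\gamma/26$ and $M=N^\epsilon$. The small number $\epsilon>0$ is chosen at the end, and $N$ is always large. We fix $h$ and write $f_0=g*h$, so that $f=\beta f_0$. Constants may depend on $\gamma$, $h$, $\epsilon$, the order of a derivative or moment, and a lower bound $\beta_*>0$ for $\beta$. Unless $\beta$ is said to be fixed, they are uniform in $\beta\ge\beta_*$. The exponent in $M^C$ never depends on $\epsilon$. The symbol $\|\cdot\|$ denotes the supremum norm and the associated operator norms.

We use three standard facts.

- Marginals of log-concave densities are log-concave [14]. In particular, $s\mapsto\mu(sK)$ is log-concave when $\mu$ is log-concave and $K$ is convex.
- Suppose a density $e^{-U}$ on a convex set has $\nabla^2U\ge Q>0$. Then a linear function $w\cdot u$ has variance at most $v=w\cdot Q^{-1}w$. It deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2v}$ [14].
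- On an interval of length at least $s$, the Landau–Kolmogorov inequality gives
$$\|\Delta^{(n)}\|\le C_n\big(s^{-n}\|\Delta\|+s^{2n}\|\Delta^{(3n)}\|\big). \tag{7}$$

We first remove the rotational degree of freedom. List the points $N(\theta_i+\mathbb Z)$ as an increasing sequence with $x_{j+N}=x_j+N$. Shifting the labels by one changes $c=N^{-1}\sum_{j=1}^N(x_j-j)$ by one, so we may require $c\in[0,1)$. Then $c$ is uniform and independent of the gaps $y_j=x_{j+1}-x_j$.

The gas conditioned on $c=0$ is invariant under rotation by $1/N$. Its moment $\langle(\sum_jf(\theta_j+s))^n\rangle$ is therefore $1/N$-periodic in $s$. Every $s$-derivative of this moment is $O(N^n)$ for fixed $f$. It consequently differs from its average over $s$, which is the unconditioned moment, by $O(N^{-\infty})$. Here $O(N^{-\infty})$ means $O(N^{-D})$ for every $D$. It suffices to prove (3) and (4) with $c=0$, which we assume from now on.

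Let $|t|\le t_0=M^{-C_0}$, with $C_0\ge1$ to be fixed, and put $\rho_t=1+th$. Define $\Phi_t:\mathbb R\to\mathbb R$ by
$$\Phi_t'=\frac1{\rho_t(\Phi_t)},\qquad\sum_{j=1}^N\big(\Phi_t(j/N)-j/N\big)=0 .$$
Then $\Phi_t(s+1)=\Phi_t(s)+1$ and $\Phi_0(s)=s$. By the implicit function theorem, all derivatives in $(s,t)$ are bounded uniformly in $N$.

Write $x_j=N\bar\theta_j+u_j$ with $\bar\theta_j=\Phi_t(j/N)$. The vector $u$ is $N$-periodic and has sum zero. For the bond from $i$ to $i+r$, set $\ell_{ir}=N(\bar\theta_{i+r}-\bar\theta_i)$ and $d_{ir}=u_{i+r}-u_i$. Then
$$\tfrac34r\le\ell_{ir}\le\tfrac54r,\qquad|\partial_t^j\ell_{ir}|\le Cr,\qquad u_i=-\frac1N\sum_{r=1}^Nd_{ir}. \tag{8}$$

Separating the constant and linear terms in $u$ gives the exact identity
$$H_N-tN^{1-\gamma}\sum_jf_0(\theta_j)=E(t)+\mathcal H_t(u),$$
$$\mathcal H_t(u)=a\cdot u+\sum_{i=1}^N\sum_{r\ge1}W(\ell_{ir},d_{ir})-P_t(u). \tag{9}$$
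Here $E(t)$ and $a$ are the value and the gradient at $u=0$, and
$$W(\ell,d)=(\ell+d)^{-\gamma}-\ell^{-\gamma}+\gamma\ell^{-\gamma-1}d\ \ge0,$$
$$P_t(u)=tN^{1-\gamma}\sum_j\big[f_0(\bar\theta_j+u_j/N)-f_0(\bar\theta_j)-f_0'(\bar\theta_j)u_j/N\big].$$

The bonds with $N<r\le2N$ have length at most $2N$, and for them $\sum_{i,r}d_{ir}^2=2N|u|^2$. They contribute at least $cN^{-1-\gamma}$ to the Hessian, while the Hessian of $P_t$ is $O(|t|N^{-1-\gamma})$. Hence $\sum_{r>N}W-P_t$ is convex. It vanishes to second order at $0$, so it is also nonnegative. In particular, $\mathcal H_t$ is convex on the set of ordered configurations.

To evaluate $E$ and $a$, consider a periodic function $\mathcal G$ that is smooth away from $0$. Suppose it equals $|\xi|^{-\gamma}q_1(\xi)+q_2(\xi)$ near $0$, with $q_1,q_2$ smooth. Then $\mathcal G-q_1(0)g$ has bounded variation. Since $\sum_{r=1}^{N-1}g(r/N)=2\zeta(\gamma)(N^\gamma-1)$, we get
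$$\sum_{r=1}^{N-1}\mathcal G(r/N)=N\int\mathcal G+2\zeta(\gamma)q_1(0)N^\gamma+O(1). \tag{10}$$

Apply this to $\mathcal G(\xi)=g(\Phi_t(s+\xi)-\Phi_t(s))$. Its integral is $tf_0(\Phi_t(s))$, and $q_1(0)=\Phi_t'(s)^{-\gamma}$. Summation over $s=j/N$ yields
$$E(t)=-\tfrac12t^2N^{2-\gamma}\int f_0h+\zeta(\gamma)N\int\rho_t^{1+\gamma}+O(N^{1-\gamma}). \tag{11}$$

For the gradient, apply (10) to the even part in $\xi$ of $g'(\Phi_t(s)-\Phi_t(s+\xi))$. The odd part does not contribute to the sum. The even part has the required form, and its integral is the principal value $(g*\rho_t)'(\Phi_t(s))=tf_0'(\Phi_t(s))$. This cancels the external force and leaves
$$\|a\|=O(N^{-1}). \tag{12}$$
The $t$-derivatives of both kernels have the same form. Thus the error bounds in (11) and (12) hold for all $t$-derivatives. At $t=0$ we have exactly $a=0$ and $E(0)=\zeta(\gamma)(N-N^{1-\gamma})$.

Now define $L_N(t,\beta)=\ln\int e^{-\beta\mathcal H_t}\,dy_1\cdots dy_{N-1}$. The generating function of the cumulants is
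$$\Lambda(t)\equiv\ln\big\langle e^{tN^{1-\gamma}X}\big\rangle=-\beta\big[E(t)-E(0)\big]+L_N(t,\beta)-L_N(0,\beta). \tag{13}$$
We shall prove two estimates for $|t|\le t_0$ and small $\epsilon$. First, there is a smooth function $\tilde L_N$ such that, for $n\ge1$,
$$L_N-\tilde L_N=O(N^{-\infty}),\qquad|\partial_t^n\tilde L_N|+|(\beta\partial_\beta)^n\tilde L_N|\le\beta NM^C. \tag{14}$$
Second, $\psi(\beta)=\lim N^{-1}L_N(0,\beta)$ exists, and
$$L_N(t,\beta)=N\int\rho_t\big[\psi(\beta\rho_t^\gamma)-\ln\rho_t\big]\,d\theta+O(\beta N^{1-2\delta}). \tag{15}$$

To prove (14), we regularize the bonds. Choose smooth nondecreasing functions $\chi$ and $\omega_0$ as follows. The function $\chi$ is the identity on $[-1,1]$, is bounded by $2$ in modulus, and is locally constant outside $[-3,3]$. The function $\omega_0$ is the identity on $[1,\infty)$ and equals $1/2$ on $(-\infty,0]$. Put
$$\omega(x)=\omega_0(Mx)/M,\qquad b_r=(M+r)^{1-\alpha/2}.$$
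Define $\tilde W_r(\ell,d)$, vanishing to second order at $d=0$, by
$$\partial_d^2\tilde W_r=\gamma(\gamma+1)\,\omega\big(\ell+b_r\chi(d/b_r)\big)^{-\gamma-2}. \tag{16}$$

Replacing $W$ by $\tilde W_r$ in (9) defines $\tilde{\mathcal H}_t$ on the whole hyperplane $\sum u_j=0$. Let $\tilde L_N$ be the logarithm of its partition function. Denote the original and regularized Gibbs measures by $\mu$ and $\tilde\mu$. The two energies agree on the convex set
$$K=\{u:\ |d_{ir}|\le b_r\ \text{ and }\ y_i\ge1/M\ \text{ for all }i,r\}. \tag{17}$$

By (16), $\partial_d^2\tilde W_r\ge c(M+r)^{-\gamma-2}$. For a wave number $2\pi/N\le|k|\le\pi$, the mean of $|1-e^{ikr}|^2$ over $1\le r\le\lceil M+2\pi/|k|\rceil$ is at least $1$. After absorbing the Hessian of $P_t$, we find
$$\nabla^2\tilde{\mathcal H}_t\ge Q,\qquad\hat Q(k)=c\min(|k|,1/M)^{1+\gamma}, \tag{18}$$
where $Q$ is the circulant matrix with symbol $\hat Q$.

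The main step is a change of variables that makes the interaction summable. Write $(1-x)^{\alpha-1}=\sum_{n\ge0}p_nx^n$, and put $p_n=0$ for $n<0$. For $n\geq0$,
$$0<p_n\le C(1+n)^{-\alpha},\qquad 0<p_n-p_{n+1}\le C(1+n)^{-1-\alpha}.$$
For $z\in\mathbb R^{\mathbb Z_N}$, set $u=Tz$. Here $T$ has symbol $(1-e^{-ik})^{\alpha-1}$ for $k\ne0$ and annihilates constants. Then
$$d_{ir}=\sum_{n\in\mathbb Z}v_r(n)z_{i-n},\qquad v_r(n)=p_{n+r}-p_n .$$
Splitting the sum at $n=r$ gives
$$\sum_n|v_r(n)|(1+|n|)^\vartheta\le Cr^{1-\alpha+\vartheta}\qquad(0\le\vartheta<\alpha). \tag{19}$$
Since $d_{ir}$ is $N$-periodic in $r$, the circulant map $z\mapsto(d_{ir})_i$ and its transpose have norm at most $C\min(r,N)^{1-\alpha}$. By (8), $T$ and its transpose have norm at most $CN^{1-\alpha}$.

At $t=0$ and $z=0$, the Hessian in the new variables has symbol
$$\sigma(k)=\gamma(\gamma+1)\,|1-e^{ik}|^{-1-\gamma}\sum_{r\ge1}r^{-\gamma-2}|1-e^{ikr}|^2,\qquad k\ne0. \tag{20}$$
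By the expansion of the polylogarithm at $1$, the sum equals $C|k|^{1+\gamma}+k^2q_0(k)$ for $|k|<2\pi$, with $C>0$ and $q_0$ analytic. Thus $\sigma$ extends to a positive continuous function, smooth away from $0$. Near $0$ it has the form $\sigma_1+|k|^{1-\gamma}\sigma_2$ with $\sigma_1,\sigma_2$ smooth. Its Fourier coefficients are therefore $O((1+|n|)^{\gamma-2})$.

We give the constant mode an independent Gaussian weight by setting
$$U_t(z)=\tilde{\mathcal H}_t(Tz)+\frac{\sigma(0)}{2N}\Big(\sum_jz_j\Big)^2,\qquad F_t=\nabla U_t .$$
Then $\ln\int e^{-\beta U_t}dz=\tilde L_N-\frac12\ln\beta+\mathrm{const}$. By (18), $\nabla^2U_t\ge\kappa\equiv M^{-2}$.

Two further properties of $U_t$ are needed. The first is that, uniformly in $z$,
$$\|\partial_t^jF_t(0)\|\le C,\qquad\|\partial_t^jD^{k-1}F_t(z)\|\le M^C\qquad(j\ge0,\ k\ge2). \tag{21}$$
The bound at $0$ follows from (12). For the other bound, the bonds of range $r$ contribute at most
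$$C\min(r,N)^{k(1-\alpha)}\sup|\partial_t^j\partial_d^k\tilde W_r| .$$
The ranges $r\le M$ give $M^C$ in total. For $r>M$, the argument of $\omega$ in (16) is comparable to $r$, so the supremum is at most $Cr^{-\gamma-2}b_r^{2-k}$. As $b_r\ge r^{1-\alpha}$, these ranges give at most
$$C\sum_rr^{-\gamma-2}\min(r,N)^{1+\gamma}\le C\ln N .$$
The term $P_t$ gives $CN^{1-\gamma-k}N^{k(1-\alpha)}\le C$, and the constant mode gives $O(1)$. This proves (21).

The second property is that, at $t=0$ and uniformly in $z$,
$$|\partial_a\partial_bU_0(z)|\le q(a-b),\qquad\sum_{n\in\mathbb Z_N}q(n)|n|^{\alpha/4}\le M^C, \tag{22}$$
where $|n|$ is the distance to $0$ in $\mathbb Z_N$. At $z=0$ this follows from the decay of the Fourier coefficients of $\sigma$. For general $z$, the coefficient (16) differs from its value at $d=0$ by at most $e_r$. Here $e_r=M^C$ for $r\le M$, and $e_r=Cr^{-\gamma-2-\alpha/2}$ for $r>M$.

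The change in the Hessian is therefore dominated by the periodization of $\sum_re_r\sum_l|v_r(l)v_r(l+n)|$. By (19), its weighted sum is at most $C\sum_re_rr^{2-2\alpha+\alpha/4}$. The terms with $r>M$ are $O(r^{-1-\alpha/4})$, which proves (22).

We next turn convexity into stability in the supremum norm. Let $A(\tau)$ be a continuous family of matrices, each an average over $z$ of $\lambda\nabla^2U_t(z)$, with $\lambda\in[1,2]$. We claim that, for $C_0$ large, every solution of $\dot w=-Aw$ satisfies
$$\|w(\tau)\|\le M^Ce^{-\kappa(\tau-\tau')/2}\|w(\tau')\|,\qquad\tau\ge\tau'. \tag{23}$$

Write $A=A_0+A_1$, where $A_0$ is the same average taken at $t=0$. Then $A_0\ge\kappa$, the matrix $A_0$ obeys (22), and $\|A_1\|\le|t|M^C$ by (21). Introduce
$$\pi_b(a)=(1-|a-b|/J)_+,\qquad\|w\|_*=\max_b\|\pi_bw\|_2 .$$
We have $\|w\|\le\|w\|_*\le\sqrt{2J}\,\|w\|$. The $\ell^2$ norm of $w$ on any interval of length $2J$ is at most $C\|w\|_*$.

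For fixed $n$, the function $a\mapsto\pi_b(a)-\pi_b(a-n)$ is supported on two such intervals. Its modulus is at most $\min(1,|n|/J)\le(|n|/J)^{\alpha/4}$. Summing over the diagonals of $A_0$ gives
$$\|[\pi_b,A_0]w\|_2+\|\pi_bA_1w\|_2\le M^C\big(J^{-\alpha/4}+|t|J^{1/2}\big)\|w\|_*\le\tfrac\kappa2\|w\|_* .$$
For the last inequality, take $J$ to be a large power of $M$, and then take $C_0$ large. Duhamel's formula for $\pi_bw$ now yields
$$\|w(\tau)\|_*\le e^{-\kappa(\tau-\tau')}\|w(\tau')\|_*+\frac\kappa2\int_{\tau'}^\tau e^{-\kappa(\tau-s)}\|w(s)\|_*\,ds .$$
Gronwall's inequality proves (23).

Consider now the Langevin equation
$$dz=-\lambda F_t(z)\,d\tau+\sqrt{2/\beta}\,dB,\qquad z(0)=0, \tag{24}$$
with the same Brownian motion for all $t$ and $\lambda$. By uniform convexity, its law converges in the quadratic Wasserstein distance to the one proportional to $e^{-\lambda\beta U_t}$. Let $\partial$ denote either $\partial_t$ or $\partial_\lambda$. We claim that
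$$\sup_\tau\big\langle\|\partial^nz(\tau)\|^p\big\rangle\le M^C\qquad(n\ge0,\ p\ge1). \tag{25}$$

For $n=0$, let $dY=-Y\,d\tau+\sqrt{2/\beta}\,dB$ with $Y(0)=0$. Every $L^p$ norm of $\|Y(\tau)\|$ is $O(\sqrt{\ln N})$. The difference $w=z-Y$ solves
$$\dot w=-Aw+Y-\lambda F_t(Y),\qquad A=\lambda\int_0^1\nabla^2U_t(Y+sw)\,ds .$$
Duhamel's formula, (21) and (23) give (25).

For $n\ge1$, the vector $w=\partial^nz$ solves $\dot w=-\lambda\nabla^2U_t(z)w-\Sigma$ with $w(0)=0$. The source $\Sigma$ is a finite sum of terms
$$\big(\partial^jD^k(\lambda F_t)\big)(z)\,[\partial^{n_1}z,\dots,\partial^{n_k}z],\qquad1\le n_i<n .$$
By (21), each has norm at most $M^C(1+\|z\|)\prod_i\|\partial^{n_i}z\|$. Induction, (23) and Hölder's inequality prove (25).

As $\tau\to\infty$, the quantity $-\beta\langle(\partial(\lambda U_t))(z(\tau))\rangle$ tends to $\partial\ln\int e^{-\lambda\beta U_t}dz$. Each of its derivatives in the parameter is at most $\beta NM^C$, uniformly in $\tau$. This follows from the chain rule, (21), (25), $U_t(0)=0$ and $|w\cdot w'|\le N\|w\|\|w'\|$. The bounds pass to the limit, which proves the second half of (14).

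In the same way, (25) gives $\|\partial_t\langle z\rangle\|\le M^C$ in equilibrium. At $t=0$, translation invariance and the centered constant mode give $\langle z\rangle=0$. Increasing $C_0$ for the last time, we may assume $\|\langle z\rangle\|\le1/M$. Under $\tilde\mu$ we then have $|\langle d_{ir}\rangle|\le Cr^{1-\alpha}/M$, and in particular $\langle y_i\rangle\ge1/2$.

For the first half of (14), we show that both measures are concentrated on $K$. By (18), the variance parameter of $d_{ir}$ under $\tilde\mu$ is at most
$$\frac CN\sum_{k\ne0}|1-e^{ikr}|^2\big(|k|^{-1-\gamma}+M^{1+\gamma}\big)\le C(M+r)^{2-2\alpha}.$$
Hence $|d_{ir}|>b_r/2$ has probability at most $2e^{-c(M+r)^\alpha}$.

Small gaps need a separate argument. Let $e^{-V(y)}$ be the density of $y_i$ under $\tilde\mu$. The energy remains convex if half of the bond term $(i,1)$ is removed. Log-concavity of marginals and (16) then give
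$$V''\ge cM^{2+\gamma}\quad\text{on }(-\infty,7/M].$$
If $V'(5/M)\ge0$, then $V'\ge cM^{1+\gamma}$ beyond $6/M$, which contradicts $\langle y_i\rangle\ge1/2$. Therefore $V'\le-cM^{1+\gamma}$ below $4/M$. It follows that $y_i\le3/M$ has probability at most $e^{-cM^\gamma}$.

The conditions $|d_{ir}|\le b_r/2$ and $y_i\ge3/M$ imply $u\in(1-1/M)K$. A union bound gives
$$\tilde\mu\big((1-1/M)K\big)=1-O(N^{-\infty}). \tag{26}$$

The measures $\mu$ and $\tilde\mu$ are proportional on $K$, so $\mu(K)/\mu((1-1/M)K)=1+O(N^{-\infty})$. The set $K$ contains the ball $\|u\|\le1/4$. By (8), ordered configurations have $\|u\|\le N$. Log-concavity of $s\mapsto\mu(sK)$ now implies
$$1=\mu(4NK)\le\mu(K)\big(1+O(N^{-\infty})\big)^{4NM}.$$
Both measures thus give $K$ mass $1-O(N^{-\infty})$. This completes the proof of (14).

We turn to (15). Put $m=\lfloor N^{1/3}\rfloor$ and $R=N^{\alpha/12}$. Divide the gaps into consecutive blocks $B$ of $m$ gaps each, leaving between $1$ and $m$ spare gaps. The last spare gap is determined by $\sum y_i=N$.

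Let $\ell_B$ and $s_B$ be the means of $\ell_{i1}$ and $y_i$ over $B$. Within a block, $\ell_{i1}=\ell_B+O(m/N)$. Write $y_i=s_B\eta_i$, a substitution with Jacobian $ms_B^{m-1}$. On the convex set
$$\Omega=\Big\{\eta\in\mathbb R^{\mathbb Z_m}:\ \sum\eta_i=m,\ \ M^{-2}\le\eta_i\le M^2\Big\}$$
define
$$G(\eta)=\sum_{i\in\mathbb Z_m}\sum_{r\le R}W(r,\eta_i+\dots+\eta_{i+r-1}-r),\qquad\psi_N(\beta)=\frac1m\ln\int_\Omega e^{-\beta G}\,d\eta. \tag{27}$$

Suppose that every $\eta_B\in\Omega$, that $|s_B-\ell_B|\le Cm^{-\alpha/2}$, and that the spare gaps lie in $[1/M,M]$. Each bond energy is then at most $M^C$, and is $M^C$-Lipschitz in $\ell/r$ and $(\ell+d)/r$. Only $O(R^2N/m)$ bonds with $r\le R$ meet a spare gap, cross a block boundary, or wrap around a block. Since $W$ is homogeneous of degree $-\gamma$,
$$\sum_i\sum_{r\le R}W(\ell_{ir},d_{ir})=\sum_B\ell_B^{-\gamma}G(\eta_B)+O(M^CN^{1-\alpha/12}). \tag{28}$$

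For an upper bound on $L_N$, we may restrict the integral to $K$. The hypotheses of (28) hold there, and $|a\cdot u|\le CN^{1-\alpha/2}$ by (8) and (12). We discard $\sum_{r>R}W-P_t$, which is nonnegative. Integrating over the blocks gives the upper bound in
$$L_N=m\sum_B\big[\ln\ell_B+\psi_N(\beta\ell_B^{-\gamma})\big]+O(\beta N^{1-2\delta}). \tag{29}$$

For the lower bound, apply Jensen's inequality with the following product measure. Each $\eta_B$ has density proportional to $e^{-\beta\ell_B^{-\gamma}G}$ on $\Omega$. Each $s_B$ and each free spare gap is uniform within $N^{-3}$ of its reference value, $\ell_B$ or $\ell_{i1}$. These restrictions cost $O(N^{2/3}\ln N)$ in the logarithm of the volume, and (28) applies.

Cyclic symmetry gives $\langle\eta_i\rangle=1$, and the terms $r=1$ give $\nabla^2G\ge M^{-C}$. In $d_{ir}$, complete blocks and spare gaps contribute $O(1/N)$. Each of the at most two incomplete blocks has mean $O(m^2/N)$ and variance at most $M^C\min(r,m)$. Hence
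$$\langle d_{ir}^2\rangle\le M^C\min(r,m),\qquad\langle u_i^2\rangle\le M^Cm .$$
On the support of this measure, $W\le M^Cr^{-\gamma-2}d_{ir}^2$. The bonds with $r>R$ therefore have mean energy at most $M^CNR^{-\gamma}$. The terms $a\cdot u$ and $P_t$ contribute at most $M^Cm$. Since $2\delta<\alpha\gamma/12$, this proves (29) for small $\epsilon$.

The function $\psi_N$ is $M^CR$-Lipschitz and $\psi_N(0)=O(1)$. Within the stated error, the sum in (29) may thus be replaced by
$$N\int_0^1\big[\ln\Phi_t'+\psi_N\big(\beta(\Phi_t')^{-\gamma}\big)\big]\,ds .$$
At $t=0$ this gives $N^{-1}L_N=\psi_N+O(\beta N^{-2\delta})$.

None of our estimates changes if $M,m,R$ are altered by bounded factors. The same function $\psi_N$ therefore serves for all sizes between $N$ and $2N$. Summing over dyadic sizes shows that $\psi$ exists and that $\psi_N=\psi+O(\beta N^{-2\delta})$. The substitution $\theta=\Phi_t(s)$ proves (15).

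We can now derive the theorem. We first pass the derivative bounds in (14) to $L_N$ itself. By (7), it is enough that the relevant derivatives of $L_N$ be bounded by some power of $N$. For $t$-derivatives at fixed $\beta$, this follows from (11), (13) and $|X|\le CN$.

For $\beta$-derivatives at $t=0$, convexity gives $\mathcal H_0(u/2)\le\mathcal H_0(u)/2$. Hence $\langle e^{\beta\mathcal H_0/2}\rangle\le2^N$. As $\mathcal H_0\geq0$, the $n$th moment of $\beta\mathcal H_0$ is $O(N^n)$, uniformly in $\beta$.

Given $n$, take $s=N^{-\delta/n}$ in (7). Choose $\epsilon$ so small that $s\le t_0$ and that the factor $M^C$ in (14), at order $3n$, is at most $N^\delta$. Apply (7) to the difference of $N^{-1}L_N(0,\lambda\beta)$ at sizes $N$ and $N'\in[N,2N]$, as a function of $\lambda\in[1,2]$. Its $n$th derivative is $O(\beta N^{-\delta})$. Thus $N^{-1}L_N(0,\cdot)$ converges to $\psi$ with all derivatives, at this rate. Since
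$$Z_N=(N-1)!\,N^{1-N}e^{-\beta E(0)+L_N(0,\beta)},$$
part (a) follows, together with
$$\varphi=1+\beta\zeta(\gamma)-\psi,\qquad|(\beta\partial_\beta)^n\varphi|\le C_n\beta\quad(\beta\ge1,\ n\geq1). \tag{30}$$

For (b), fix $\beta$ and set
$$\Delta(t)=\Lambda(t)-\tfrac12t^2N^{2-\gamma}\int fh+N\int\big[\mathcal F_\beta(1+th)-\mathcal F_\beta(1)\big].$$
Equations (11), (13), (15) and (30) give $\Delta=O(N^{1-2\delta})$ on $|t|\le t_0$. Equations (11) and (14), with part (a), give $|\Delta^{(3n)}|\le CN^{1+\delta}$. By (7), $\Delta^{(n)}(0)=O(N^{1-\delta})$. Since $\Lambda^{(n)}(0)=N^{n(1-\gamma)}\langle X^n\rangle_c$, we obtain (3) and (4).

For (c), we use
$$\beta\zeta(\gamma)\le\varphi(\beta)\le0,\qquad\varphi(\beta)\le\beta\zeta(\gamma)+C\ln\beta\quad(\beta\ge16). \tag{31}$$
The lower bound is $\mathcal H_0\ge0$. The bound $\varphi\le0$ is Jensen's inequality, since $\int g=0$. For the last bound, restrict $Z_N$ to $|x_j-j|\le\beta^{-1/2}$. This region has volume $N!\,(2\beta^{-1/2}/N)^N$, and $\beta\sum W\le CN$ on it.

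By (7), (30) and (31), $\varphi(\lambda\beta)/\beta\to\lambda\zeta(\gamma)$ with all $\lambda$-derivatives as $\beta\to\infty$. Thus $\mathcal F_\beta(\rho)/\beta\to\zeta(\gamma)\rho^{1+\gamma}$ with all derivatives on $[1,2]$. As $\zeta(\gamma)<0$, this gives (5), whose sign is $(-1)^n$.

As $\beta\to0$, (31) gives $\mathcal F_\beta\to\rho\ln\rho$ uniformly on $[1,2]$. Taking an $n$th finite difference, we find, for every small $\beta$, a point $\rho\in[1,2]$ where $\mathcal F_\beta^{(n)}(\rho)$ has sign $(-1)^n$. Scaling in (2) gives
$$c_n(\beta\rho^\gamma)=-\rho^{n-1}\mathcal F_\beta^{(n)}(\rho),$$
which has sign $(-1)^{n+1}$. The theorem is proved.

Equation (6) supplies a concrete version of the test proposed in [2]. For this plasma, the connected $n$-level correlator per level, divided by its $n$ structure factors, has a limit independent of the wave numbers. The limits for all $n$ are determined by the single function $\varphi$.

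Our proof concerns the pure power law and smooth test functions on the scale of the whole circle. It does not cover a logarithmic core or a sharp counting window, and it makes no claim about the Anderson model. For a sharp window, $h$ has singularities of order $|\theta|^{\gamma-1}$, so $\int|h|^n$ is finite exactly when the exponent in (3) is positive. This suggests that (3) also holds for the number of levels when $3\le n<\nu d$, but we have not proved it.

---

[1] F. J. Dyson, J. Math. Phys. **3**, 140 (1962).

[2] V. E. Kravtsov, I. V. Lerner, B. L. Altshuler and A. G. Aronov, Phys. Rev. Lett. **72**, 888 (1994).

[3] V. E. Kravtsov and I. V. Lerner, J. Phys. A **28**, 3623 (1995).

[4] A. G. Aronov and A. D. Mirlin, Phys. Rev. B **51**, 6131 (1995); J. T. Chalker, V. E. Kravtsov and I. V. Lerner, JETP Lett. **64**, 386 (1996).

[5] M. Lewin, J. Math. Phys. **63**, 061101 (2022); R. Lelotte, arXiv:2309.08951; P. J. Forrester, arXiv:2604.25078.

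[6] J. Boursier, arXiv:2112.05881 and arXiv:2209.00396.

[7] T. Leblé and S. Serfaty, Invent. Math. **210**, 645 (2017). See also L. Peilen and S. Serfaty, *Local laws and fluctuations for super-Coulombic Riesz gases*, preprint (2025).

[8] P. Le Doussal and G. Schehr, *Cumulants and large deviations for the linear statistics of the one-dimensional trapped Riesz gas*, preprint (2024). For Coulomb gases see P. Bourgade, P. Le Doussal and G. Schehr, arXiv:2610.33659.

[9] J.-L. Barrat, J.-P. Hansen and G. Pastore, Mol. Phys. **63**, 747 (1988).

[10] P. Diaconis and M. Shahshahani, J. Appl. Probab. **31A**, 49 (1994).

[11] P. Bourgade, L. Erdős and H.-T. Yau, Duke Math. J. **163**, 1127 (2014).

[12] B. Helffer and J. Sjöstrand, J. Stat. Phys. **74**, 349 (1994); T. Funaki and H. Spohn, Commun. Math. Phys. **185**, 1 (1997).

[13] J. Sjöstrand, *Wiener type algebras of pseudodifferential operators*, Séminaire Équations aux Dérivées Partielles, École Polytechnique (1994–95).

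[14] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973); H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976); M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001).
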